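\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\HM}{HM}
\newcommand{\eps}{\epsilon}
\newcommand{\reals}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\MM}{\mathrm M}
\newcommand{\CC}{\mathcal C}
\newcommand{\di}{\,\mathrm d}

\begin{document}

\title{Least Squares Approximations of Measures by Unions of Flats\\ via a Change of Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure with bounded support in a separable Hilbert space. We show that its least squares error with respect to a best fit union of $K$ flats of dimension $d$ agrees, up to a factor $1+\eps$, with the average of a geometric condition number of $N$ points, where $N$ depends only on $K$, $d$ and $\eps$. No separation or regularity is assumed; such hypotheses are replaced by a change of density. The same $N$ serves for all $L_p$ errors. Moreover, one sample of $N$ points controls all unions of flats at once. Any such union can be repaired, at the expense of an $\eps$-fraction of the mass, so that its error on the whole of $\mu$ is at most $1+\eps$ times its original error on the sample. Without the repair this is impossible, already for two planes in $\reals^3$. The proof rests on a dimension-free consensus theorem for flats, which we obtain from harmonic means of averaged projections.
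\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space and let $\mu$ be a Borel probability measure on $H$ with bounded support. Fix integers $K\ge1$ and $0\le d<\dim H$, and an exponent $1\le p<\infty$. A \emph{flat} is a nonempty affine subspace of dimension at most $d$. An \emph{arrangement} is a $K$-tuple of flats $A=(A^1,\ldots,A^K)$, and $\dist(x,A)=\min_k\dist(x,A^k)$. We set
\[
F(A)=\int\dist^p(x,A)\di\mu(x),\qquad e_p(\mu,K,d)=\inf_A F(A)^{1/p}.
\]
For $p=2$ this is the least squares (LS) error of subspace clustering, also called projective clustering.

Lerman and Whitehouse~\cite{LW} proved comparisons of the form
\begin{equation}\label{eq:LW}
e_2^2(\mu,1,d)\approx\int c^2(X)\di\mu^{d+2}(X),
\end{equation}
where $c$ is a geometric condition number (GCN), that is, a function measuring the flatness of a simplex. Their constants depend on $\mu$ through a quantitative nondegeneracy condition, called $d$-separation. They were motivated by the analysis of a method for clustering data near several flats~\cite{CL}, where~\eqref{eq:LW} is applied to one given cluster at a time. This leaves open the corresponding question for the model itself. Is the error of $K$ flats, with the clusters unknown, an average of a function of boundedly many points?

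We show that it is, for every $\mu$, provided that the points are drawn after a change of density. Given a positive probability density $\rho$ with respect to $\mu$ and $X=(x_1,\ldots,x_N)\in H^N$, let
\begin{equation}\label{eq:gcn}
\nu=\rho\mu,\qquad F_X(A)=\frac1N\sum_{i=1}^N\frac{\dist^p(x_i,A)}{\rho(x_i)},\qquad c_\rho(X)=\inf_AF_X(A)^{1/p}.
\end{equation}
For each $0<\eps<1$ there is $N=N(K,d,\eps)$ such that every $\mu$ admits a density $\rho$ with
\begin{equation}\label{eq:main}
(1+\eps)^{-p-1}\,e_p^p(\mu,K,d)\le\int c_\rho^p(X)\di\nu^N(X)\le e_p^p(\mu,K,d).
\end{equation}

Our main result, Theorem~\ref{thm:main}, says more, since it concerns all arrangements and not only the best one. Suppose that $e_p(\mu,K,d)>0$ or that $\mu$ is finitely supported. Then, with high probability, a sample $X$ from $\nu^N$ has the following property. For \emph{every} arrangement $A$ there is an arrangement $W$, which we call a repair of $A$, such that
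\begin{equation}\label{eq:repair}
F(W)\le(1+\eps)^pF_X(A),\qquad \dist(x,W^k)\le(1+\eps)\dist(x,A^k)\ \text{ for all }k,
\end{equation}
where the second inequality holds for all $x$ outside a set of $\nu$-measure at most $\eps$. The first inequality counts all of $\mu$; no outliers are discarded.

The closest earlier work is the theory of coresets, which are weighted samples satisfying $F_X(A)\approx F(A)$ for all $A$. When $K=1$ or $d=0$, coresets of bounded size exist (see~\cite{FL,FSS,LS,VX}), and~\eqref{eq:repair} holds with $W=A$. This theory breaks down when there are several flats of positive dimension. For $n$ points and two lines in the plane, the total sensitivity, which governs the sample size in the method of~\cite{LS}, can be of order $\log n$~\cite{VX}. For two planes in $\reals^3$, Har-Peled~\cite{HP} showed that small coresets do not exist. The known positive results for general $K$ and $d$ restrict the data or the conclusion. For $n$ integer points in $[-\Delta,\Delta]^D$ there are coresets whose size grows like $(\log D\Delta)^{O(dK)}\log n$~\cite{Tukan}, following~\cite{EV,VX}. Other reductions retain a projection of every data point~\cite{FL}, or leave a fraction of the points unfitted~\cite{DX}. We know of no earlier estimate such as~\eqref{eq:main} or~\eqref{eq:repair} in which $N$ depends on $K$, $d$ and $\eps$ alone.

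Our main tool is a \emph{consensus theorem} (Theorem~\ref{thm:consensus}). Any finitely supported distribution of arrangements can be reweighted, by a bounded factor, so that a single arrangement is nearly as close to each point of $H$ as almost all arrangements in the distribution.

Several ingredients are classical. Changes of density go back to Lewis~\cite{Lewis}, and their use in clustering to Langberg and Schulman~\cite{LS}. The harmonic mean of operators is a multiple of the parallel sum of Anderson and Duffin~\cite{AD}. Lemma~\ref{lem:two} adapts the martingale proof that Hilbert space is superreflexive (see~\cite{James,Pisier}). Passing to Ramsey-homogeneous sequences in order to intersect hulls follows the idea of~\cite{BLN,Por}. We also use the maximal volume principle~\cite{GT} and the random projection argument for margin bounds of Arriaga and Vempala~\cite{AV}.

\subsection{Structure of This Paper and Additional Results}

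Section~\ref{sec:notation} fixes notation. Section~\ref{sec:gcn} gives a volume-based form of $c_\rho$, proves the easy half of~\eqref{eq:main}, and shows that the change of density and the repair are both necessary. Section~\ref{sec:consensus} proves the consensus theorem. Section~\ref{sec:density} constructs the density, and Section~\ref{sec:upper} deduces~\eqref{eq:main} and~\eqref{eq:repair}. Section~\ref{sec:cluster} applies them to clustering. Section~\ref{sec:discuss} treats $L_\infty$ errors and describes the limitations of our method.

\section{Notational Conventions}\label{sec:notation}

\subsection{Arrangements}

We abbreviate $e_p=e_p(\mu,K,d)$. The label $\ell_A(x)$ is the least $k$ with $\dist(x,A^k)=\dist(x,A)$. The set on which $W$ is worse than $A$ is
\[
E_\eps(W,A)=\bigl\{x\in H:\ \dist(x,W^k)>(1+\eps)\dist(x,A^k)\text{ for some }k\bigr\}.
\]

\begin{lemma}\label{lem:compact}
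Every sequence of arrangements has a subsequence $(W_n)$ for which there is an arrangement $W$ with $\dist(x,W^k)\le\liminf_n\dist(x,W_n^k)$ for all $x\in H$ and all $k$.
\end{lemma}

\begin{proof}
Treat each $k$ in turn. If $\dist(0,W_n^k)\to\infty$ along a subsequence, any flat $W^k$ will do. Otherwise we may assume that $W_n^k=a_n+V_n\reals^j$, where $V_n$ is an isometry and both $a_n$ and the columns of $V_n$ converge weakly, to $a$ and to the columns of $V$. Put $W^k=a+V\reals^j$. The point of $W_n^k$ nearest to $x$ is $a_n+V_nt_n$ with $t_n$ bounded. Take a subsequence that realizes the lower limit and along which $t_n$ converges, and use the weak lower semicontinuity of the norm.
\end{proof}

By Fatou's lemma, the infima defining $e_p$ and $c_\rho(X)$ are therefore attained.

\subsection{Operators}

On a finite-dimensional Hilbert space, let $\CC_a$ be the convex set of self-adjoint operators $T$ with $0<T\le I$ and $\tr(I-T)\le a$. The harmonic mean of positive definite operators is
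\[
T=\HM(B_1,\ldots,B_r)=\Bigl(\frac1r\sum_jB_j^{-1}\Bigr)^{-1}.
\]
The number $\langle Tx,x\rangle$ is the minimum of $\frac1r\sum\langle B_jx_j,x_j\rangle$ subject to $\frac1r\sum x_j=x$. Hence $\HM$ is monotone, jointly concave, and bounded above by the arithmetic mean. Expanding the products gives
\begin{align}
\frac1r\sum_jB_j-T&=\frac1r\sum_j(T-B_j)B_j^{-1}(T-B_j),\label{eq:id1}\\
\tfrac12(B_1+B_2)-\HM(B_1,B_2)&=\tfrac12(B_1-B_2)(B_1+B_2)^{-1}(B_1-B_2).\label{eq:id2}
\end{align}
We write $P_L$ for the orthogonal projection onto a subspace $L$, and $\MM_j$ for the $j$-volume of the parallelotope generated by $j$ vectors, or by a $j$-simplex. We set $\MM_0=1$.

\section{Geometric Condition Numbers for Arrangements}\label{sec:gcn}

\subsection{A Volume-Based GCN and the Lower Bound for $e_p^p$}

For $K=1$, $p=2$, $\rho=1$ and $N=d+2$, the function $c_\rho$ is the GCN $c_{\mathrm{dls}}$ of~\cite{LW}. For $p=2$ and general $K$, it is comparable to an expression in simplex volumes. Put $w_i=1/(N\rho(x_i))$ and, for $J\subseteq\{1,\ldots,N\}$,
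\[
\mathcal V_j(J)=\sum_{J'\subseteq J,\ |J'|=j+1}\MM_j^2\bigl((x_i)_{i\in J'}\bigr)\prod_{i\in J'}w_i,\qquad
c^2_{\mathrm{vol},\rho}(X)=\min\sum_{k=1}^K\frac{\mathcal V_{d+1}(J_k)}{\mathcal V_d(J_k)}.
\]
The minimum is over partitions $J_1,\ldots,J_K$ of $\{1,\ldots,N\}$, and $0/0=0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the centered weighted scatter operator of $(x_i)_{i\in J}$, and let $s_j$ be their $j$th elementary symmetric function. The Cauchy--Binet formula gives $\mathcal V_j(J)=s_j\sum_{i\in J}w_i$, as in volume sampling~\cite{DRVW}. The LS error of this cluster is $\sum_{i>d}\lambda_i$, and $s_{d+1}\le s_d\sum_{i>d}\lambda_i\le(d+1)s_{d+1}$. Hence
\[
c^2_{\mathrm{vol},\rho}(X)\le c_\rho^2(X)\le(d+1)\,c^2_{\mathrm{vol},\rho}(X).
\]
Thus~\eqref{eq:main} also holds for $c_{\mathrm{vol},\rho}$, with an additional factor $d+1$.

The right inequality of~\eqref{eq:main} holds for every $\rho$ and $N$, since for each $A$
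\begin{equation}\label{eq:easy}
\int c_\rho^p\di\nu^N\le\int F_X(A)\di\nu^N(X)=F(A).
\end{equation}

\subsection{Two Obstructions}

\emph{The density must be changed.} Let $K=2$, $d=0$ and $\mu=(1-2t)\delta_0+t\delta_1+t\delta_{-1}$ on $\reals$, with $t\le1/3$. Like every measure, $\mu$ is $0$-separated in the sense of~\cite{LW}. We have $e_p^p\ge2^{-p}t$. For $\rho=1$, the GCN is at most $1$ and vanishes unless $X$ contains both $1$ and $-1$. So $\int c_1^p\di\mu^N\le N^2t^2$, and~\eqref{eq:main} fails as $t\to0$.

\emph{The arrangement must be repaired.} The following example is modeled on~\cite{HP}. Let $K=d=2$ and $n>N$, and let $\mu$ be uniform on the points $y_i=(R^i,R^{-i},0)$, $1\le i\le n$. Let $A_j$ consist of the planes $z_3=R^{-n-j}z_1$ and $z_3=R^{j-n}z_2$. Then $\dist(y_i,A_j)$ is within a factor $\sqrt2$ of $R^{-n-|i-j|}$. Every sample misses some $y_j$, and if its weights are bounded, then $F(A_j)/F_X(A_j)\to\infty$ as $R\to\infty$. Here a repair replaces both planes by $z_3=0$.

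\section{Consensus Arrangements and Their Construction}\label{sec:consensus}

\begin{theorem}\label{thm:consensus}
For $0<\eps,\kappa<1$ there is $C=C(K,d,\eps,\kappa)$ with the following property. Let $\pi$ be a probability measure on a finite set $\Omega$, and let $(A_\omega)_{\omega\in\Omega}$ be arrangements in $H$. Then there are a probability measure $\pi'\le C\pi$ and an arrangement $W$ such that
\[
\pi'\{\omega:\ x\in E_\eps(W,A_\omega)\}\le\kappa\qquad\text{for every }x\in H.
\]
\end{theorem}

In general $W$ cannot be one of the $A_\omega$. For large $R$, each of the planes $z_3=R^{-n}(R^{-j}z_1+R^jz_2)$, $1\le j\le n$, is much worse than each of the others at either $(1,0,0)$ or $(0,1,0)$.

The proof has four steps. We first show that in a long sequence of operators of $\CC_a$ there are two consecutive weighted averages whose harmonic and arithmetic means nearly agree. Ramsey's theorem extends this to many averages. We then use maximal volumes to turn the harmonic mean into a subspace that depends only on the two ends of the sequence. Finally we apply this to a random sequence.

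\subsection{Harmonic Means of Consecutive Averages}

An \emph{$r$-pattern of length $b$} is a partition of $\{1,\ldots,b\}$ into $r$ nonempty consecutive intervals, together with a probability vector on each interval. Applied to operators $T_1,\ldots,T_b$, it produces $r$ weighted averages $B_1,\ldots,B_r$. The integers and patterns in the next two lemmas do not depend on the underlying space.

\begin{lemma}\label{lem:two}
For $a_0,\eta>0$ there are an integer $b$ and finitely many $2$-patterns of length $b$ such that, whenever $a\le a_0$ and $T_1,\ldots,T_b\in\CC_a$, one of these patterns gives $\HM(B_1,B_2)\in\CC_{a+\eta}$.
\end{lemma}

\begin{proof}
Take an integer $u\ge18a_0/\eta$, and put $m=u^2$ and $b=2^m$. Let $S=\frac1b\sum T_i$, and consider the Hilbertian norm $\|Z\|_S^2=\tr(ZS^{-1}Z^*)$. Since $T_i^2\le T_i$,
\begin{equation}\label{eq:var}
\frac1b\sum_i\|T_i-S\|_S^2=\tr\Bigl(S^{-1}\Bigl(\frac1b\sum_iT_i^2-S^2\Bigr)\Bigr)\le\tr(I-S)\le a.
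\end{equation}
For a dyadic interval $J\subseteq\{1,\ldots,b\}$ with $|J|\ge2$, let $J^-$ and $J^+$ be its left and right halves, and let $T^\pm$ be the mean of $T_i$ over $J^\pm$. Choose $J$ at random, by picking one of the $m$ generations uniformly and then one of its intervals uniformly. The increments of the dyadic martingale of $i\mapsto T_i$ are orthogonal and equal $\pm(T^--T^+)/2$. Together with Jensen's inequality, \eqref{eq:var} therefore gives
\[
\EE\Bigl[\frac m4\|T^--T^+\|_S^2+\frac12\|T^--S\|_S^2+\frac12\|T^+-S\|_S^2\Bigr]\le2a.
\]
So for some $J$ we have $\|T^--T^+\|_S\le3\sqrt a/u$ and $\|T^\pm-S\|_S\le2\sqrt a$.

Let $s$ be the last element of $J^-$, and define
\[
B_1=T^-+\frac1{ub}\sum_{i\le s}(T_i-T^-),\qquad B_2=T^++\frac1{ub}\sum_{i>s}(T_i-T^+).
\]
These are the averages of a $2$-pattern that depends only on $J$, and $B_1+B_2\ge S/u$. By~\eqref{eq:var} and the triangle inequality,
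\[
\|B_1-B_2\|_S\le\frac{3\sqrt a}u+\frac{\sqrt a+2\sqrt a}u=\frac{6\sqrt a}u.
\]
The trace of~\eqref{eq:id2} is thus at most $\frac u2\|B_1-B_2\|_S^2\le18a/u\le\eta$. Since $\frac12(B_1+B_2)\in\CC_a$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:many}
Let $r$ be a power of two and let $a_0,\eta>0$. There are an integer $b$ and a finite set $\mathcal P$ of $r$-patterns of length $b$ such that, for every $M$, some $n$ has the following property. If $a\le a_0$, then every sequence of $n$ operators of $\CC_a$ has a subsequence of length $M$ for which a single pattern of $\mathcal P$ gives
\[
\HM(B_1,\ldots,B_r)\in\CC_{a+\eta}
\]
on every further subsequence of length $b$.
\end{lemma}

\begin{proof}
The case $r=1$ is trivial. To pass from $r$ to $2r$, let $b$ and $\mathcal P$ correspond to $(r,a_0,\eta/2)$, and let $b'$ be the length in Lemma~\ref{lem:two} for $(a_0+\eta/2,\eta/2)$. By induction, every sequence of a certain length $n'$ has a subsequence of length $bb'$ for which a single pattern of $\mathcal P$ works. Let $b_1,\ldots,b_r$ be the lengths of the intervals of this pattern. Cut the subsequence into consecutive pieces
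\[
J_{1,1},\ldots,J_{1,b'},\ J_{2,1},\ldots,J_{2,b'},\ \ldots,\ J_{r,1},\ldots,J_{r,b'},\qquad|J_{j,i}|=b_j.
\]
Let $B_{j,i}$ be the average over $J_{j,i}$ with the $j$th probability vector of the pattern. For each $i$, the set $\bigcup_jJ_{j,i}$ is a subsequence of length $b$, so
\[
Y_i=\HM(B_{1,i},\ldots,B_{r,i})\in\CC_{a+\eta/2}.
\]
Lemma~\ref{lem:two} provides probability vectors $\alpha$ and $\beta$, carried by an initial interval of $\{1,\ldots,b'\}$ and by its complement, with $\HM(\sum\alpha_iY_i,\sum\beta_iY_i)\in\CC_{a+\eta}$. Put $B_j'=\sum_i\alpha_iB_{j,i}$ and $B_j''=\sum_i\beta_iB_{j,i}$. By concavity and monotonicity,
\begin{align*}
I\ge\HM(B_1',B_1'',\ldots,B_r',B_r'')&=\HM\bigl(\HM(B_1',\ldots,B_r'),\HM(B_1'',\ldots,B_r'')\bigr)\\
&\ge\HM\Bigl(\sum\alpha_iY_i,\sum\beta_iY_i\Bigr).
\end{align*}
So $\HM(B_1',B_1'',\ldots,B_r',B_r'')\in\CC_{a+\eta}$. These $2r$ operators are the averages of a $2r$-pattern of length $bb'$, which belongs to a fixed finite set.

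Now color each subsequence of length $bb'$ of a long sequence by a pattern from this set that works for it, or by a blank if there is none. Ramsey's theorem gives a monochromatic subsequence of length $\max(M,n')$. By the preceding argument its color is not blank.
\end{proof}

\subsection{From Harmonic Means to Subspaces}

Let $H'$ be a finite-dimensional Hilbert space, let $1\le q<\dim H'$, and let $0<\theta<1$. For a linear subspace $L$ of dimension $q$, which we call a $q$-subspace, put $T_L=I-\theta P_L\in\CC_{\theta q}$. Note that $\langle T_Lx,x\rangle\to\dist^2(x,L)$ as $\theta\to1$.

A \emph{rule} is a map $\Phi$ that assigns a $q$-subspace to two $b$-tuples of $q$-subspaces. We call it \emph{valid} for a sequence $(L_i)$ if, for all $b$-element index sets $J_1<J_2<J_3$ and all $x\in H'$,
\begin{equation}\label{eq:valid}
\dist^2\bigl(x,\Phi((L_i)_{i\in J_1},(L_i)_{i\in J_3})\bigr)\le(1+\eps)\max_{i\in J_2}\langle T_{L_i}x,x\rangle.
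\end{equation}
Here $J<J'$ means that every element of $J$ precedes every element of $J'$. Validity passes to subsequences.

\begin{proposition}\label{prop:rule}
There are integers $b,Q$ and a function $n(\cdot)$, depending only on $q$ and $\eps$, such that the following holds. For every $H'$ and $\theta$ there is a list of $Q$ rules such that every sequence of $n(M)$ $q$-subspaces has a subsequence of length $M$ for which one of these rules is valid.
\end{proposition}

\begin{proof}
Let $r>q$ be a power of two, and put
\[
\xi=\frac{\eps}{2r(q+1)^2},\qquad\eta=\frac{\xi^4}{16r}.
\]
Apply Lemma~\ref{lem:many}, with $a_0=q$ and $a=\theta q$, to the operators $T_{L_i}$. We obtain $b$ and $\mathcal P$, and we pass to a long subsequence on which one pattern works. Write $P_{L_i}=V_iV_i^*$ with isometries $V_i:\reals^q\to H'$. The matrices $V_i^*V_j$ lie in the unit ball of the $q\times q$ matrices. By Ramsey's theorem for pairs, we may therefore also assume that $\|V_i^*V_j-\Gamma\|\le\xi^2/2$ for all $i<j$ and one matrix $\Gamma$.

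\emph{Step 1: the harmonic mean is close to $I$ off a $q$-subspace.} Take any $b$ terms of the sequence, with averages $B_1,\ldots,B_r$ and harmonic mean $T$. We have $\tr(I-B_j)=\theta q$ for each $j$, and $\tr(I-T)\le\theta q+\eta$. Taking traces in~\eqref{eq:id1} and using $B_j^{-1}\ge I$, we get
\[
\|T-B_j\|\le\sqrt{r\eta}=\xi^2/4.
\]
If $\alpha$ and $\beta$ are the first two probability vectors of the pattern, then
\[
(I-B_1)(I-B_2)=\theta^2\sum_{i,j}\alpha_i\beta_jV_i(V_i^*V_j)V_j^*.
\]
This is within $\xi^2/2$ of $\theta^2(\sum\alpha_iV_i)\Gamma(\sum\beta_jV_j)^*$, which has rank at most $q$. So $(I-T)^2$ is within $\xi^2$ of an operator of rank at most $q$, and at most $q$ eigenvalues of $I-T$ exceed $\xi$. Hence there is a $q$-subspace $U_0$ such that $\langle(T^{-1}-I)y,y\rangle\le2\xi\|y\|^2$ for all $y\perp U_0$.

Consider the ellipsoids
\[
\mathcal E_j=\{(B_j^{-1}-I)^{1/2}z:\ \|z\|\le1\},
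\]
each of which has dimension at least $q$. For any subspace $U$,
\begin{equation}\label{eq:width}
\max_{z\in\mathcal E_j}\dist^2(z,U)=\max_{y\perp U,\ \|y\|\le1}\langle(B_j^{-1}-I)y,y\rangle.
\end{equation}
Since $B_j^{-1}-I\le r(T^{-1}-I)$, every $\mathcal E_j$ lies within distance $w=\sqrt{2r\xi}$ of $U_0$.

\emph{Step 2: a subspace of maximal volume.} Let $z_1,\ldots,z_q\in\bigcup_j\mathcal E_j$ be any vectors that maximize $\MM_q$, and let $U$ be their span. Let $z_0\in\bigcup_j\mathcal E_j$. There is a relation $\sum_{i=0}^qt_iP_{U_0}z_i=0$ with $\max|t_i|=|t_l|=1$ for some $l$. Then $\|\sum t_iz_i\|\le(q+1)w$, so $z_l$ is within $(q+1)w$ of the span of the other $q$ vectors. By maximality,
\[
\dist(z_0,U)\,\MM_q(z_1,\ldots,z_q)=\MM_{q+1}(z_0,\ldots,z_q)\le(q+1)w\,\MM_q(z_1,\ldots,z_q).
\]
Thus $\dist^2(z_0,U)\le(q+1)^2w^2=\eps$. By~\eqref{eq:width}, $\langle B_j^{-1}y,y\rangle\le(1+\eps)\|y\|^2$ for all $y\perp U$. Given $x$, take $y=P_{U^\perp}x$. The Cauchy--Schwarz inequality gives $\|y\|^4=\langle x,y\rangle^2\le\langle B_jx,x\rangle\langle B_j^{-1}y,y\rangle$, and therefore
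\begin{equation}\label{eq:dom}
\dist^2(x,U)\le(1+\eps)\langle B_jx,x\rangle\qquad\text{for all }x\in H'\text{ and all }j.
\end{equation}

\emph{Step 3: one average is redundant.} Since $r>q$, there is an index $j$ such that the maximal volume is already attained in $\bigcup_{l\ne j}\mathcal E_l$. Color each subsequence of length $b$ by such an index. By Ramsey's theorem we may pass to a subsequence of length $M$ on which $j$ is constant.

The pattern and the index $j$ define a rule. Form $B_1,\ldots,B_{j-1}$ from the initial terms of the first tuple and $B_{j+1},\ldots,B_r$ from the final terms of the second, and return the span of $q$ vectors of maximal volume in $\bigcup_{l\ne j}\mathcal E_l$. This gives $Q=r|\mathcal P|$ rules. Given $J_1<J_2<J_3$, form $B_j$ from terms of $J_2$. The vectors chosen by the rule then also have maximal volume in $\bigcup_l\mathcal E_l$. So~\eqref{eq:dom} applies to their span, and it implies~\eqref{eq:valid}.
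\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}

\emph{Linear subspaces.} Let $(L_\omega^1,\ldots,L_\omega^K)$, $\omega\in\Omega$, be tuples of $q$-subspaces of $H'$. We claim that there are $\pi'\le C\pi$ and $q$-subspaces $U^1,\ldots,U^K$ such that
\begin{equation}\label{eq:linear}
\pi'\{\omega:\ \dist^2(x,U^k)>(1+\eps)\dist^2(x,L_\omega^k)\}\le\kappa/K\qquad\text{for all }x\in H'\text{ and all }k.
\end{equation}

Fix $\theta$, and let $M=\lceil Kb/\kappa\rceil$. Apply Proposition~\ref{prop:rule} to the $K$ coordinates in succession. This gives an integer $n$ such that every $(\omega_1,\ldots,\omega_n)\in\Omega^n$ has a subsequence of length $M+2b$ for which rules $\Phi^1,\ldots,\Phi^K$ from the list are valid in the respective coordinates. There are
\[
C=\binom n{M+2b}Q^K
\]
choices of positions and rules. Draw the $\omega_i$ independently from $\pi$. For one of these choices, the event $\mathcal G$ that all its rules are valid at its positions has probability at least $1/C$.

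Fix the values of the first $b$ and the last $b$ of the chosen terms so that the conditional probability of $\mathcal G$ is still at least $1/C$. These values determine subspaces $U^k$ through the rules $\Phi^k$. Let $\pi'$ be the law of a uniformly chosen one of the $M$ middle terms, given the fixed values and $\mathcal G$. The middle terms are independent of the fixed ones, so $\pi'\le C\pi$.

On $\mathcal G$, for any $x$ and $k$, fewer than $b$ of the middle terms $\omega$ satisfy
\[
\dist^2(x,U^k)>(1+\eps)\langle T_{L_\omega^k}x,x\rangle,
\]
since otherwise~\eqref{eq:valid} would fail. This inequality therefore has $\pi'$-probability at most $b/M\le\kappa/K$. The constant $C$ does not depend on $\theta$. Let $\theta\to1$ along a sequence for which $\pi'$ and the $U^k$ converge. A strict inequality in the limit also holds for all late terms of the sequence, and $\Omega$ is finite. This proves~\eqref{eq:linear}.

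\emph{Flats.} Let $H_0\subseteq H$ be a finite-dimensional subspace, of dimension greater than $d$, that contains all the flats $A_\omega^k$. For a flat $L\subseteq H_0$ we have
\[
\dist^2(x,L)=\dist^2(x,H_0)+\dist^2(P_{H_0}x,L).
\]
Thus it suffices to prove the theorem in $H_0$. We may also assume that each $A_\omega^k$ has dimension exactly $d$, since enlarging it only enlarges $E_\eps(W,A_\omega)$.

Put $H'=H_0\oplus\reals$ and $q=d+1$. For large $R$, let $L_\omega^k$ be the linear span of $A_\omega^k\times\{R\}$, so that
\begin{equation}\label{eq:lift}
\dist((x,R),L_\omega^k)\le\dist(x,A_\omega^k).
\end{equation}
Take $\pi'$ and $U^k$ from~\eqref{eq:linear}. Let $\phi$ be the angle between $e=(0,1)$ and $U^k$. Applying~\eqref{eq:linear} to the point $(0,R)$ gives
\[
R\sin\phi\le\sqrt{1+\eps}\,\max_\omega\dist(0,A_\omega^k).
\]
We may therefore choose $R$ so that $\cos^{-2}\phi\le1+\eps$ for every $k$. Then $W^k=\{y:(y,R)\in U^k\}$ is a flat of dimension $d$.

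For $x\in H_0$, write $(x,R)=u+z$ with $u\in U^k$ and $z\perp U^k$. Then $|\langle z,e\rangle|\le\|z\|\sin\phi$. The point $u+\langle z,e\rangle\cos^{-2}\phi\cdot P_{U^k}e$ lies in $W^k\times\{R\}$, and so
\[
\dist^2(x,W^k)\le(1+\tan^2\phi)\|z\|^2\le(1+\eps)\dist^2((x,R),U^k).
\]
Combining this with~\eqref{eq:linear} and~\eqref{eq:lift}, and summing over $k$, we obtain the theorem.\qed

\section{A Change of Density in Place of $d$-Separation}\label{sec:density}

Separation prevents the error from being carried by a set too small to be sampled. We show that every measure acquires such a property after a change of density, up to a repair. In the next statement, $v(x)$ is the fraction of the mass at $x$ that is discarded.

\begin{theorem}\label{thm:density}
For $0<\eps<1$ there is $\delta=\delta(K,d,\eps)>0$ with the following property. Assume that $e_p>0$ or that $\mu$ is finitely supported, and let $\rho_0\in L_\infty(\mu)$ be a probability density. Then there is a probability density $\rho\in L_\infty(\mu)$, with $\rho\ge\rho_0/2$, such that the following holds for $\nu=\rho\mu$.

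For every arrangement $A$ and every Borel function $v:H\to[0,1]$ with $\int v\di\nu<\delta$, there is an arrangement $W$ satisfying
\begin{equation}\label{eq:stable}
\nu(E_\eps(W,A))\le\eps\qquad\text{and}\qquad\int\max\{\dist^p(\cdot,W),h\}\di\mu\le(1+\eps)\int h\di\mu,
\end{equation}
where $h=(1+\eps)^p(1-v)\dist^p(\cdot,A)$.
\end{theorem}

We use the minimax inequality of Ky Fan~\cite{Fan}. Let $\mathcal R$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\varphi:\mathcal R\times\mathcal R\to\reals$ is continuous in the first variable, affine in the second and zero on the diagonal, then some $\sigma\in\mathcal R$ satisfies $\varphi(\sigma,\sigma')\le0$ for all $\sigma'\in\mathcal R$.

\begin{proof}
Let $\kappa=\eps/8$, take $C$ from Theorem~\ref{thm:consensus}, and put $\delta=\kappa/(2C)$.

\emph{Step 1: very small sets carry little error.} There is $0<\tau<1$, depending on $\mu$ and $p$, such that
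\begin{equation}\label{eq:tau}
\int_Z\dist^p(x,W)\di\mu(x)\le\kappa F(W)\qquad\text{for all }W\text{ whenever }\mu(Z)<\tau.
\end{equation}
If $\mu$ is finitely supported, take $\tau$ smaller than the mass of every atom. If $e_p>0$, let $\Delta$ be the diameter of the support. On the support we have
\[
\dist(x,W)\le\Delta+F(W)^{1/p}\le(1+\Delta/e_p)F(W)^{1/p},
\]
so we can take $\tau=\kappa(1+\Delta/e_p)^{-p}$.

\emph{Step 2: the existence of a repair is a closed condition.} Let
\[
\mathcal R=\Bigl\{\sigma\in L_2(\mu):\ 0\le\sigma\le1/\tau,\ \int\sigma\di\mu=1\Bigr\},\qquad\nu_\sigma=\tfrac12(\rho_0+\sigma)\mu.
\]
In the weak topology, the convex set $\mathcal R$ is compact and metrizable. For a pair $(A,v)$, let $\mathcal Z(A,v)$ be the set of $\sigma\in\mathcal R$ for which some $W$ satisfies~\eqref{eq:stable} with $\nu=\nu_\sigma$.

We claim that $\mathcal Z(A,v)$ is closed. Let $\sigma_n\to\sigma$, where $\sigma_n\in\mathcal Z(A,v)$ is witnessed by $W_n$. Pass to a subsequence and take $W$ as in Lemma~\ref{lem:compact}. By Fatou's lemma, $W$ satisfies the second inequality of~\eqref{eq:stable}. Each point of $E=E_\eps(W,A)$ lies in $E_n=E_\eps(W_n,A)$ for all large $n$, so $\mu(E\setminus E_n)\to0$. The densities are uniformly bounded, and hence
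\[
\nu_\sigma(E)=\lim\nu_{\sigma_n}(E)\le\limsup\nu_{\sigma_n}(E_n)\le\eps.
\]

\emph{Step 3: an equilibrium.} Suppose that no $\sigma\in\mathcal R$ makes $\rho=(\rho_0+\sigma)/2$ satisfy the theorem. Then the open sets
\[
O(A,v)=\Bigl\{\sigma\in\mathcal R\setminus\mathcal Z(A,v):\ \int v\di\nu_\sigma<\delta\Bigr\}
\]
cover $\mathcal R$. Take a finite subcover $O(A_\omega,v_\omega)$, $\omega\in\Omega$, and a subordinate continuous partition of unity $\sigma\mapsto\pi_\sigma(\omega)$. Put $\bar v_\sigma=\sum_\omega\pi_\sigma(\omega)v_\omega$.

Apply Ky Fan's inequality to $\varphi(\sigma,\sigma')=\int\bar v_\sigma\,(\sigma'-\sigma)\di\mu$. We obtain $\sigma\in\mathcal R$ such that
\[
\int\bar v_\sigma\,\sigma'\di\mu\le\int\bar v_\sigma\,\sigma\di\mu\le2\int\bar v_\sigma\di\nu_\sigma<2\delta\qquad\text{for all }\sigma'\in\mathcal R.
\]
The set $Z=\{\bar v_\sigma>2\delta\}$ has $\mu(Z)<\tau$, for otherwise $\sigma'=1_Z/\mu(Z)$ would belong to $\mathcal R$ and violate this bound.

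\emph{Step 4: the consensus is a repair.} Apply Theorem~\ref{thm:consensus} to $\pi_\sigma$ and $(A_\omega)$. We obtain $\pi'\le C\pi_\sigma$ and $W$. Write $E_\omega=E_\eps(W,A_\omega)$. Let $\lambda$ be the probability measure $\dist^p(\cdot,W)\mu/F(W)$, or the zero measure if $F(W)=0$.

By Fubini's theorem, the $\pi'$-averages of $\nu_\sigma(E_\omega)$ and of $\lambda(E_\omega)$ are each at most $\kappa$. Off $Z$, the $\pi'$-average of $v_\omega$ is at most $2C\delta=\kappa$, and $\lambda(Z)\le\kappa$ by~\eqref{eq:tau}. Hence some $\omega$ with $\pi'(\omega)>0$ satisfies
\[
\nu_\sigma(E_\omega)+\lambda(E_\omega)+\int v_\omega\di\lambda\le4\kappa=\eps/2.
\]
Let $h$ be the function associated with $(A_\omega,v_\omega)$. Off $E_\omega$ we have $(1-v_\omega)\dist^p(\cdot,W)\le h$. So, everywhere,
\[
\max\{\dist^p(\cdot,W),h\}\le h+(1_{E_\omega}+v_\omega)\dist^p(\cdot,W).
\]
If $\mathcal I$ is the $\mu$-integral of the left side, then
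\[
\mathcal I\le\int h\di\mu+\frac\eps2F(W)\le\int h\di\mu+\frac\eps2\,\mathcal I.
\]
Therefore $\mathcal I\le(1+\eps)\int h\di\mu$, and $\sigma\in\mathcal Z(A_\omega,v_\omega)$. But $\pi_\sigma(\omega)>0$ implies $\sigma\in O(A_\omega,v_\omega)$, which is a contradiction.
\end{proof}

\section{Upper Bounds on $e_p^p(\mu,K,d)$}\label{sec:upper}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
For $0<\eps<1$ there are $N_0$ and $\gamma>0$, depending only on $K$, $d$ and $\eps$, with the following property. Assume that $e_p>0$ or that $\mu$ is finitely supported. Then there is a probability density $\rho\ge1/4$ such that, for $\nu=\rho\mu$ and every $N\ge N_0$, a sample $X$ from $\nu^N$ satisfies both of the following statements with probability at least $1-2e^{-\gamma N}$.
\begin{enumerate}
\item For every arrangement $A$ there are an arrangement $W$ and a Borel set $Y$, with $\nu(Y)\ge1-\eps$, such that $\dist(x,W^k)\le(1+\eps)\dist(x,A^k)$ for all $x\in Y$ and all $k$, and
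\begin{equation}\label{eq:labels}
F(W)\le\int_Y\dist^p(x,W^{\ell_A(x)})\di\mu+\int_{H\setminus Y}\dist^p(x,W)\di\mu\le(1+\eps)^pF_X(A).
\end{equation}
\item $(1+\eps)^{-1}e_p\le c_\rho(X)\le(1+\eps)e_p$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gcn}
For $0<\eps<1$ there is $N=N(K,d,\eps)$ such that, for every $1\le p<\infty$, every Borel probability measure $\mu$ with bounded support admits a probability density $\rho\ge1/4$ satisfying~\eqref{eq:main}.
\end{corollary}

\begin{proof}
The right inequality is~\eqref{eq:easy}, and the left one is trivial if $e_p=0$. Otherwise take $N\ge N_0$ with $1-2e^{-\gamma N}\ge1/(1+\eps)$, and integrate the lower bound in the second part of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need a one-sided law of large numbers that is independent of the dimension. Its proof is delayed to Section~\ref{sec:lln}. Let $\nu_X=\frac1N\sum\delta_{x_i}$.

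\begin{lemma}\label{lem:lln}
For $0<\eta,\beta<1$ there is $N_0=N_0(K,d,\eta,\beta)$ with the following property. Let $\nu$ be a Borel probability measure on $H$, let $g:H\to(0,\infty)$ be Borel, and let $N\ge N_0$. With probability at least $1-e^{-N\beta^2/2}$, a sample $X$ from $\nu^N$ satisfies
\[
\nu\{g\dist(\cdot,A)>(1+\eta)t\}\le\nu_X\{g\dist(\cdot,A)>t\}+\beta\qquad\text{for all }A\text{ and all }t\ge0.
\]
\end{lemma}

Put $\eta=\eps/15$, so that $(1+\eta)^4\le1+\eps$. Let $A_*$ minimize $F$. If $e_p>0$, set
\[
\rho_0=\tfrac12\bigl(1+\dist^p(\cdot,A_*)/e_p^p\bigr),
\]
and otherwise set $\rho_0=1$. Theorem~\ref{thm:density}, with $\eta$ in place of $\eps$, gives $\delta$ and $\rho\ge\rho_0/2\ge1/4$. Let $\beta=\frac12\min(\delta,\eta^2)$, and suppose that $X$ satisfies Lemma~\ref{lem:lln} with $g=\rho^{-1/p}$.

Given $A$, put $f=g\dist(\cdot,A)$. Let $v$ discard the $\beta$-fraction of $\nu$ on which $f$ is largest. That is, for some $s$ we have $v=1$ on $\{f>s\}$, $v=0$ on $\{f<s\}$, and $v$ is constant on $\{f=s\}$, with $\int v\di\nu=\beta$. Then
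\begin{align*}
\int(1-v)\dist^p(\cdot,A)\di\mu&=\int(1-v)f^p\di\nu=\int_0^\infty pt^{p-1}\bigl(\nu\{f>t\}-\beta\bigr)_+\di t\\
&\le\int_0^\infty pt^{p-1}\,\nu_X\{(1+\eta)f>t\}\di t=(1+\eta)^pF_X(A).
\end{align*}
Let $W$ and $h$ be given by Theorem~\ref{thm:density} for $(A,v)$. Thus $\int h\di\mu\le(1+\eta)^{2p}F_X(A)$. Define
\[
Y=\{v\le\eta/2\}\setminus E_\eta(W,A).
\]
Then $\nu(H\setminus Y)\le2\beta/\eta+\eta\le2\eta\le\eps$. For $x\in Y$,
\[
\dist^p(x,W^{\ell_A(x)})\le(1+\eta)^p\dist^p(x,A)\le(1+\eta)h(x).
\]
By~\eqref{eq:stable}, the middle expression in~\eqref{eq:labels} is therefore at most
\[
(1+\eta)^2\int h\di\mu\le(1+\eta)^{2p+2}F_X(A)\le(1+\eps)^pF_X(A).
\]
This proves the first statement. Since $F(W)\ge e_p^p$, it also proves the lower bound in the second.

For the upper bound, note that $\dist^p(\cdot,A_*)/\rho$ has $\nu$-mean $e_p^p$ and takes values in $[0,4e_p^p]$ almost everywhere. By Hoeffding's inequality,
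\[
c_\rho^p(X)\le F_X(A_*)\le(1+\eps)e_p^p
\]
with probability at least $1-e^{-N\eps^2/8}$. We take $\gamma=\min(\beta^2/2,\eps^2/8)$.\qed

\subsection{Proof of Lemma~\ref{lem:lln}}\label{sec:lln}

Let $\lambda=\sqrt{1+\eta}$. Choose $m>d$ so large that, for each $0\le j\le d$, the variable $\chi^2_{m-j}/m$ lies in $[\lambda^{-2},\lambda^2]$ with probability at least $1-\beta/(8K)$. Let $(e_i)$ be an orthonormal basis of $H$, let $(\zeta_i)$ be independent standard Gaussian vectors in $\reals^m$, and put
\[
Gx=m^{-1/2}\sum_i\langle x,e_i\rangle\zeta_i.
\]
For each $x$ this series converges almost surely, and we set $Gx=0$ when it does not. For a flat $L$, let $GL$ be the affine span of the images of a fixed affine basis of $L$.

The images of orthogonal vectors are independent. Thus, for fixed $x$ and a fixed flat $L$ of dimension $j$, the variable $\dist^2(Gx,GL)$ has the law of $\dist^2(x,L)\,\chi^2_{m-j}/m$. Hence for fixed $x$ and $A$, with probability at least $1-\beta/8$,
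\[
\lambda^{-1}\dist(x,A)\le\dist(Gx,GA)\le\lambda\dist(x,A).
\]
By Fubini's theorem, for every $X$, $A$ and $t$,
\begin{align*}
\nu\{g\dist(\cdot,A)>\lambda^2t\}&\le\EE_G\,\nu\{g\dist(G\cdot,GA)>\lambda t\}+\beta/8,\\
\EE_G\,\nu_X\{g\dist(G\cdot,GA)>\lambda t\}&\le\nu_X\{g\dist(\cdot,A)>t\}+\beta/8.
\end{align*}
It therefore suffices to show that $\Psi(X)\le3\beta/4$, where
\[
\Psi(X)=\EE_G\,\sup_{B,s}\,(\nu-\nu_X)\{g\dist(G\cdot,B)>s\}.
\]
The supremum is over arrangements $B$ in $\reals^m$ and $s\ge0$. It can be restricted to a countable family, so it is measurable.

For fixed $G$, each of these sets is an intersection of $K$ sets of the form $\{\psi>0\}$. Here $\psi$ lies in the linear span of $1$ and of the functions $g^2\cdot(u\circ G)$, with $u$ a polynomial of degree at most two on $\reals^m$. This span has dimension at most $\binom{m+2}2+1$, so the family of sets has VC dimension at most some $D=D(K,m)$. The expected uniform deviation over such a family is at most an absolute constant times $\sqrt{D/N}$ (see~\cite[Chapters~3 and~4]{DL}). So $\EE\Psi\le\beta/4$ once $N$ is large.

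Changing one point of $X$ changes $\Psi$ by at most $1/N$. McDiarmid's inequality~\cite{McD} then shows that $\Psi\le\EE\Psi+\beta/2$ with probability at least $1-e^{-N\beta^2/2}$.\qed

\section{Application to Clustering Subspaces}\label{sec:cluster}

The quality of a Borel labeling $\ell:H\to\{1,\ldots,K\}$ is measured by the sum of its within-cluster errors,
\[
\mathrm{err}(\ell)=\sum_{k=1}^K\ \inf_{L}\int_{\{\ell=k\}}\dist^p(x,L)\di\mu(x),
\]
where $L$ ranges over flats. The least possible value is $e_p^p$. The next statement applies to flats fitted to the sample by any method, for instance by a spectral method or by local search.

\begin{corollary}
Let $X$ satisfy the two statements of Theorem~\ref{thm:main}. For every arrangement $A$, the labeling $\ell_A$ agrees, outside a set of $\mu$-measure at most $4\eps$, with a labeling $\ell$ such that $\mathrm{err}(\ell)\le(1+\eps)^pF_X(A)$. If $A$ minimizes $F_X$, then $\mathrm{err}(\ell)\le(1+\eps)^{2p}e_p^p$.
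\end{corollary}

\begin{proof}
Take $\ell=\ell_A$ on $Y$ and $\ell=\ell_W$ elsewhere. Use~\eqref{eq:labels}, the bound $\mu\le4\nu$, and the second statement of the theorem.
\end{proof}

Suppose, for example, that the clusters are identifiable in the sense of approximation stability~\cite{BBG}. This means that every labeling with $\mathrm{err}(\ell)\le(1+\eps)^{2p}e_p^p$ agrees with the true one, after renaming the labels, outside a set of $\mu$-measure $\beta$. Then every minimizer of $F_X$ misclassifies a set of measure at most $\beta+4\eps$. The sample size does not depend on the ambient dimension, the masses of the clusters, the angles between the flats or the spread of the data.

\section{Discussion}\label{sec:discuss}

We compared the error of the best union of $K$ flats with the average of a GCN, for arbitrary measures with bounded support, and we showed that a bounded sample controls every arrangement up to a repair. We close with one further consequence and two limitations.

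\subsection{Comparisons of $L_\infty$ Errors}

Since $N$ does not depend on $p$, Corollary~\ref{cor:gcn} contains a Helly-type statement. Let $P\subseteq H$ be finite, and suppose that any $N$ of its points lie within distance $t$ of some arrangement. Then all of $P$ lies within $(1+\eps)t$ of some arrangement.

Indeed, let $\mu$ be uniform on $P$. Then $c_\rho^p(X)\le t^pN^{-1}\sum1/\rho(x_i)$, and the right side has mean $t^p$. So $e_p\le(1+\eps)^{1+1/p}t$. Every point of $P$ is within $|P|^{1/p}e_p$ of an arrangement minimizing $F$. Now let $p\to\infty$ and apply Lemma~\ref{lem:compact}.

\subsection{The Size of the Constants}

Our bounds for $C$ and $N$ are effective, but they come from repeated use of Ramsey's theorem and are extremely large. We do not know their true order of growth.

The constant $C$ must be at least exponential in $1/\kappa$. To see this, let $K=1$ and $d=0$, and let $\pi$ be uniform on a fine grid in $[0,1]$. Testing Theorem~\ref{thm:consensus} at $x=W\pm3s/4$ shows that each shell $\{a:s/2\le|a-W|\le s\}$ has $\pi'$-measure at most $2\kappa$. For small $\kappa$, half of the mass of $\pi'$ must then lie within distance $2^{-c/\kappa}$ of $W$, where $c>0$ is an absolute constant. This argument does not exclude a polynomial dependence of $N$ on $1/\eps$.

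\subsection{Finding the Density}

The density of Theorem~\ref{thm:density} depends on $\mu$ and is obtained from a fixed point principle, so our proof gives no efficient way to compute it. For $K=1$ and $p=2$ one can build a suitable density from leverage scores and residuals. An equally explicit choice for several flats would turn Theorem~\ref{thm:main} into a sampling strategy for methods such as that of~\cite{CL}.

\begin{thebibliography}{99}

\bibitem{AD} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem{AV} R.~I. Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63:161--182, 2006.

\bibitem{BBG} M.-F. Balcan, A.~Blum, and A.~Gupta. Clustering under approximation stability. \emph{J. ACM}, 60(2), 2013.

\bibitem{BLN} B.~Bukh, P.-S. Loh, and G.~Nivasch. Classifying unavoidable Tverberg partitions. \emph{J. Comput. Geom.}, 8, 2017.

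\bibitem{CL} G.~Chen and G.~Lerman. Foundations of a multi-way spectral clustering framework for hybrid linear modeling. \emph{Found. Comput. Math.}, 9:517--558, 2009.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247, 2006.

\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{DX} H.~Ding and J.~Xu. Linear time algorithm for projective clustering. arXiv:1204.6717, 2012.

\bibitem{EV} M.~Edwards and K.~Varadarajan. No coreset, no cry: II. In \emph{Proc. FSTTCS}, pages 107--115, 2005.

\bibitem{Fan} K.~Fan. A minimax inequality and applications. In \emph{Inequalities III}, pages 103--113. Academic Press, 1972.

\bibitem{FL} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{Proc. STOC}, 2011. arXiv:1106.1379.

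\bibitem{FSS} D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and projective clustering. \emph{SIAM J. Comput.}, 49:601--657, 2020.

\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280:47--51, 2001.

\bibitem{HP} S.~Har-Peled. No coreset, no cry. In \emph{Proc. FSTTCS}, 2004.

\bibitem{James} R.~C. James. Some self-dual properties of normed linear spaces. In \emph{Symposium on Infinite-Dimensional Topology}, Ann. of Math. Studies 69, pages 159--175, 1972.

\bibitem{LS} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{Proc. SODA}, 2010.

\bibitem{LW} G.~Lerman and J.~T. Whitehouse. Least squares approximations of measures via geometric condition numbers. \emph{Mathematika}, 58:45--70, 2012. arXiv:1008.2041.

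\bibitem{Lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{Por} A.~P\'or. Universality of vector sequences and universality of Tverberg partitions. Preprint, 2018.

\bibitem{Tukan} M.~Tukan, X.~Wu, S.~Zhou, V.~Braverman, and D.~Feldman. New coresets for projective clustering and applications. In \emph{Proc. AISTATS}, 2022. arXiv:2203.04370.

\bibitem{VX} K.~Varadarajan and X.~Xiao. On the sensitivity of shape fitting problems. In \emph{Proc. FSTTCS}, 2012. arXiv:1209.4893.

\end{thebibliography}

\end{document}
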